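\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\abs}[1]{\lvert #1 \rvert}

\title{\bf Three bounds on the number of games that determine\\ the weighted center of imputations value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shan and Kang characterized the weighted center of imputations (CIS) value on the class of all TU-games by efficiency and subgame sum-order preservation. We ask how many games, and how many comparisons between games, these axioms need in order to fix payoffs in a given game with $n\ge2$ players. For the whole payoff vector the minima are exactly $n+1$ games and $2n-1$ comparisons, so their construction is optimal. For one player's payoff the minima are only $(2+o(1))\ln n/\ln\ln n$ games and $(4+o(1))\ln n/\ln\ln n$ comparisons. More generally, the payoffs of $q$ players take $q+2\lambda$ games and $2q+4\lambda$ comparisons, up to an error $O(\lambda/\ln(2\lambda))$, where $\lambda^\lambda=n/q$. These results hold for every game and all weights, and the bounds on games remain valid for the stronger player-by-player axiom. In contrast, the characterization based on additivity needs between $\sqrt{n/2}-2$ and $3n$ games for one payoff of a generic game.

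\medskip
\noindent{\bf Keywords:} Cooperative game, Weighted CIS value, Subgame order preservation, Lower bound, Coin weighing

\medskip
\noindent{\bf AMS subject classification:} 91A12, 05B20
\end{abstract}

\section{Introduction}

In a game with transferable utility (TU-game) $(N,v)$, each coalition $S$ of the finite player set $N$ has a real worth $v(S)$, and the problem is to share $v(N)$. The center of imputations (CIS) value of Driessen and Funaki \cite{DF} pays out the individual worths and splits what is left evenly. Hou et al.\ \cite{Hou} let player $i$ keep only a fraction $\alpha_i\in[0,1]$ of his individual worth. This gives the \emph{weighted CIS value}
\begin{equation}\label{eq:cis}
CIS^\alpha_i(N,v)=\alpha_i v(\{i\})+\frac{1}{\abs N}\Bigl(v(N)-\sum_{j\in N}\alpha_j v(\{j\})\Bigr),
\end{equation}
whose extreme cases are the equal division value ($\alpha\equiv0$) and the CIS value ($\alpha\equiv1$).

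Shan and Kang \cite{SK} gave three characterizations of \eqref{eq:cis}. The first, by individual rationality and equal surplus increments, derives the payoffs of a game from a single auxiliary game. The second extends results of van den Brink \cite{vdB} and Casajus and Huettner \cite{CH}, and its proof passes through the $2^n-1$ unanimity games on $n=\abs N$ players. The third weakens the order preservation axioms of Navarro \cite{Nav} and Lowing, Nakada, and Navarro \cite{LNN}. Besides efficiency, it asks only that the common members of two coalitions of equal size get at least as much in total in a coalition whose surplus is at least as large. Its proof uses $n+1$ games.

In this paper we determine how far the third characterization can be cut down. A player who disputes his payoff is to be shown a list of games and of comparisons between them, such that every efficient value which respects these comparisons pays him the amount \eqref{eq:cis}. We look for the shortest such list.

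First, if all payoffs are to be justified, then $n+1$ games and $2n-1$ comparisons are necessary and sufficient (Theorem~\ref{thm:all}).

Second, a single payoff can be justified by far fewer games, although it depends on the exact number of players and no symmetry axiom is available. The minima are
\[
(2+o(1))\frac{\ln n}{\ln\ln n}\ \text{ games}\qquad\text{and}\qquad(4+o(1))\frac{\ln n}{\ln\ln n}\ \text{ comparisons}.
\]
Theorem~\ref{thm:main}, our main result, gives matching upper and lower bounds for every game, every weight vector and every set of players whose payoffs are to be justified. The number of games obeys the same bounds under the axioms of \cite{Nav,LNN}, which compare payoffs player by player (Remark~\ref{rem:sop}). Thus comparing only totals costs asymptotically no extra games.

Finally, the second characterization admits no such shortcut. For one payoff, $3n$ games suffice, but at least $\sqrt{n/2}-2$ are needed if the worths of the nonempty coalitions are linearly independent over the rationals (Theorem~\ref{thm:add}). We do not close the gap between these two bounds.

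Restricting axioms to a class built around one game is an idea found in Neyman \cite{Ney}. Axiomatic justifications of a single outcome, and their length, were studied for voting rules by Cailloux and Endriss \cite{CE} and Peters et al.\ \cite{PPPZ}. We know of no earlier bounds of this kind for the order preservation axioms, apart from those implicit in the uniqueness proofs.

Our methods owe much to coin weighing. Kozlov and V\~u \cite{KV} and Alon and V\~u \cite{AV} showed that the largest number of coins, of at most two different weights, that can be tested for equality in $\ell$ weighings is $\ell^{(1/2+o(1))\ell}$. The use of determinant bounds in one direction and of Hadamard matrices in the other comes from this literature. Since our $n$ is arbitrary, we must also encode a prescribed integer in a small zero-one system. Shah \cite{Shah} did this for integers of exponential size, and an encoding by Hadamard blocks appears in \cite[Section 6.7]{Hankel}; see also \cite{Disc} on denominators of binary matrices. We claim no novelty for that principle. Proposition~\ref{prop:stage} is a self-contained version in which all numbers are sizes of coalitions inside two sets of $n$ players. What is new is the passage, in both directions, between such systems and arbitrary families of games and comparisons, and the sharp bounds that result.

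Section~\ref{sec:prel} fixes notation and states the axioms. Section~\ref{sec:bounds} proves the three bounds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

Players are drawn from an infinite universe $U$, and weights $\alpha_i\in[0,1]$, $i\in U$, are fixed throughout. A \emph{game} $(S,g)$ consists of a nonempty finite set $S\subset U$ and a function $g:2^S\to\R$ with $g(\emptyset)=0$. We write $\mathcal G$ for the class of all games, $(T,g|_T)$ for the subgame on $T\subseteq S$, and
\[
g^\alpha(T)=g(T)-\sum_{j\in T}\alpha_jg(\{j\}),\qquad T\subseteq S.
\]
For a vector $x$ we put $x(T)=\sum_{j\in T}x_j$, and $\one_T$ is the indicator function of $T$. Two players are \emph{symmetric} in a game if exchanging them leaves it unchanged. This is an equivalence relation. Player $i$ is \emph{$\alpha$-dummifying} in $(S,g)$ if $g^\alpha(T)=0$ whenever $i\in T\subseteq S$.

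A \emph{value} $\psi$ selects for each game $(S,g)$ a vector $\psi(S,g)\in\R^S$ with sum at most $g(S)$. We use the following axioms from \cite{SK}, all of which $CIS^\alpha$ satisfies.

{\bf Efficiency}, \textbf{E}. The payoffs in each game $(S,g)$ add up to $g(S)$.

{\bf Additivity}, \textbf{A}. $\psi(S,g+g')=\psi(S,g)+\psi(S,g')$.

{\bf $\alpha$-Symmetry}, \textbf{$\alpha$-S}. The amount $\psi_i(S,g)-\alpha_ig(\{i\})$ is the same for symmetric players.

{\bf $\alpha$-Dummifying Player Property}, \textbf{$\alpha$-DP}. An $\alpha$-dummifying player $i$ of $(S,g)$ receives $\alpha_ig(\{i\})$.

A \emph{comparison} is an unordered pair of distinct games $(S,g)$ and $(T,g')$ such that $\abs S=\abs T$, the \emph{overlap} $P=S\cap T$ is nonempty, and $g|_P=g'|_P$. The last condition says exactly that both are subgames of one game. A value \emph{respects} the comparison if
\begin{equation}\label{eq:respect}
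g^\alpha(S)\ge (g')^\alpha(T)\quad\Longrightarrow\quad\sum_{i\in P}\psi_i(S,g)\ge\sum_{i\in P}\psi_i(T,g'),
\end{equation}
and the same holds with the two games interchanged.

{\bf $\alpha$-Subgame Sum-Order Preservation}, \textbf{$\alpha$-SSOP}. The value respects every comparison.

From now on, $G_0=(N,v)$ is a fixed game with $n\ge2$ players, and $Q\subseteq N$ is a set of $q\ge1$ players. A \emph{scheme} is a finite graph whose vertices are games, $G_0$ among them, and whose edges are comparisons. It \emph{determines} $Q$ if every efficient value that respects its edges satisfies
\[
\psi_j(N,v)=CIS^\alpha_j(N,v)\qquad\text{for all }j\in Q.
\]
Let $k^*(v,Q)$ be the least number of games, and $c^*(v,Q)$ the least number of comparisons, in a scheme that determines $Q$.

The \emph{deviation} of $\psi$ at a game $G$ is $\delta^G=\psi(G)-CIS^\alpha(G)$. Efficiency says that every deviation has sum zero. In a comparison of $G=(S,g)$ and $H=(T,g')$ with overlap $P$, we have
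\begin{equation}\label{eq:diff}
CIS^\alpha_i(G)-CIS^\alpha_i(H)=\frac{g^\alpha(S)-(g')^\alpha(T)}{\abs S}\qquad\text{for all }i\in P.
\end{equation}
Hence the equation
\begin{equation}\label{eq:dev}
\delta^G(P)=\delta^H(P)
\end{equation}
is always sufficient for $\psi$ to respect the comparison, and it is necessary when $g^\alpha(S)=(g')^\alpha(T)$.

Two consequences will be used. First, zero-sum vectors on the vertices of a scheme that satisfy \eqref{eq:dev} on its edges are the deviations of an efficient value respecting those edges: take deviation zero at all other games. Second, if a scheme determines $Q$, then so does the component of $G_0$, because any value can be reset to $CIS^\alpha$ on the other components. Both minima are therefore taken over connected schemes, in which every game has $n$ players.

\section{Bounds}\label{sec:bounds}

The first two subsections concern \textbf{E} and \textbf{$\alpha$-SSOP}. The third concerns \textbf{E}, \textbf{A}, \textbf{$\alpha$-S} and \textbf{$\alpha$-DP}.

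\subsection{Determining All Payoffs by Sum-Order Preservation}

We first turn a scheme into linear algebra in two ways. One counts its vertices and the other its independent cycles. A \emph{model of length $m$} for $Q$ consists of
\begin{itemize}
\item a finite set $\Omega$ with a weight function $\pi:\Omega\to[0,\infty)$,
\item pairwise disjoint sets $A_j\subseteq\Omega$, $j\in N$, with $\pi(A_j)=1$ and union $A$,
\item functions $f_1,\dots,f_m:\Omega\to\{-1,0,1\}$ with $\sum_{\omega}\pi(\omega)f_t(\omega)=0$ for each $t$,
\end{itemize}
such that
\begin{equation}\label{eq:span}
\one_{A_j}-\tfrac1n\one_A\in\operatorname{span}\{f_1,\dots,f_m\}\qquad\text{for all }j\in Q.
\end{equation}

\begin{proposition}\label{prop:models}
If a connected scheme with $k$ games and $c$ comparisons determines $Q$, then $Q$ has a model of length $k-1$ and a model of length $c-k+1$.
\end{proposition}

\begin{proof}
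Write $S_G$ for the player set of a vertex $G$. To verify \eqref{eq:span}, it is enough to show that every $\beta\in\R^\Omega$ orthogonal to all $f_t$, in the standard inner product, satisfies $\beta(A_j)=\beta(A)/n$ for $j\in Q$.

\medskip
\textbf{The first model.} Let $\Omega=\bigcup_GS_G$, $\pi\equiv1$ and $A_j=\{j\}$. For each vertex $G\ne G_0$ put $f_G=\one_{S_G}-\one_N$. These functions have sum zero because $\abs{S_G}=n$. If $\beta$ is orthogonal to them, then $\beta(S_G)=\beta(N)$ for all $G$. So the vectors
\begin{equation}\label{eq:first}
\delta^G_i=\beta_i-\beta(N)/n,\qquad i\in S_G,
\end{equation}
have sum zero, and they clearly satisfy \eqref{eq:dev}. As the scheme determines $Q$, we get $\beta_j=\beta(N)/n$ for $j\in Q$.

\medskip
\textbf{The second model.} We glue the games along a spanning tree, in the manner of a coupling of probability measures. Let $\Omega$ be the set of tuples $\omega\in\prod_GS_G$ such that, for each tree edge $\{G,H\}$ with overlap $P$,
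\[
\omega_G\in P\iff\omega_H\in P.
\]
Put $A_j=\{\omega\in\Omega:\omega_{G_0}=j\}$, so that $A=\Omega$. For each of the $c-k+1$ edges $e=\{G,H\}$ outside the tree, with overlap $P$, put
\[
f_e(\omega)=\one_P(\omega_G)-\one_P(\omega_H).
\]

To define $\pi$, choose for every tree edge a bijection between the two player sets that fixes the overlap pointwise. Transporting $j\in N$ along the tree by these bijections gives a tuple $\omega^j\in A_j$. Let $\pi$ be $1$ on these $n$ tuples and $0$ elsewhere. For each $G$ the map $j\mapsto\omega^j_G$ is a bijection from $N$ to $S_G$. Hence $\sum_\omega\pi(\omega)f_e(\omega)=\abs P-\abs P=0$.

Let $\beta$ be orthogonal to all $f_e$, and define
\[
\delta^G_i=\beta(\{\omega:\omega_G=i\})-\beta(\Omega)/n,\qquad i\in S_G.
\]
These vectors have sum zero. They satisfy \eqref{eq:dev} on tree edges by the definition of $\Omega$, and on the other edges by orthogonality. As the scheme determines $Q$, we get $\beta(A_j)=\beta(\Omega)/n$ for $j\in Q$.
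\end{proof}

All our schemes consist of subgames of a single game. Fix a set $M$ of $n$ players disjoint from $N$, and define $w$ on $N\cup M$ by
\[
w(T)=\begin{cases}
v(T)&\text{if }T\subseteq N,\\
v^\alpha(N)+\sum_{j\in T\cap N}\alpha_jv(\{j\})&\text{if }T\not\subseteq N\text{ and }\abs T=n,\\
0&\text{otherwise}.
\end{cases}
\]
Since $n\ge2$, the players of $M$ have individual worth zero. Thus $w^\alpha(T)=v^\alpha(N)$ whenever $\abs T=n$. We identify such a coalition $T$ with the game $(T,w|_T)$. A value respects a comparison of two of these games if and only if \eqref{eq:dev} holds.

\begin{theorem}\label{thm:all}
For every game $(N,v)$ with $n\ge2$ players, $k^*(v,N)=n+1$ and $c^*(v,N)=2n-1$.
\end{theorem}

\begin{proof}
\textbf{Upper bound.} This is the construction of \cite[Proposition 3.3]{SK}, with redundant comparisons left out. Take $K\subset M$ with $\abs K=n-1$ and put $S_j=K\cup\{j\}$ for $j\in N$. Compare $N$ with every $S_j$, and one of the $S_j$ with all the others. For an efficient value respecting these $2n-1$ comparisons,
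\[
\delta^N_j=\delta^{S_j}_j=-\delta^{S_j}(K),
\]
and the right-hand side does not depend on $j$. Hence $\delta^N=0$ by \textbf{E}.

\medskip
\textbf{Lower bound.} Let a connected scheme with $k$ games and $c$ comparisons determine $N$. In either model of Proposition~\ref{prop:models}, the functions on the left of \eqref{eq:span} span a space of dimension $n-1$. In particular $k\ge2$. In the first model these functions vanish outside $N$. A neighbor $G$ of $G_0$ has $S_G\ne N$, so $f_G$ does not vanish outside $N$. Therefore $k-1\ge n$. The second model gives $c-k+1\ge n-1$, and so $c\ge2n-1$.
\end{proof}

\subsection{Determining the Payoffs of $q$ Players by Sum-Order Preservation}

For small $q$, counting dimensions gives almost nothing. The obstacle is then arithmetic: a short system with small integer coefficients cannot produce the fraction $1/n$.

\begin{proposition}\label{prop:lower}
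Let $q<n$, and let $\rho$ be the least positive integer with $\rho^{\,\rho/2+1}\ge n/q-1$. Then
\[
k^*(v,Q)\ge q+\rho\qquad\text{and}\qquad c^*(v,Q)\ge2(q+\rho)-2.
\]
\end{proposition}

\begin{proof}
We show that every model for $Q$ has length $m\ge q-1+\rho$. For a connected scheme that determines $Q$, Proposition~\ref{prop:models} then gives $k-1\ge q-1+\rho$ and $c-k+1\ge q-1+\rho$. The bound on $c$ is the sum of these two inequalities.

Let $V$ be the span of $f_1,\dots,f_m$, let $\Omega'=\Omega\setminus\bigcup_{j\in Q}A_j$, and let $r$ be the dimension of the space $V|_{\Omega'}$ of restrictions to $\Omega'$. By \eqref{eq:span}, $V$ contains the functions $\one_{A_j}-\one_{A_{j'}}$ with $j,j'\in Q$. They vanish on $\Omega'$ and span a space of dimension $q-1$. Hence $m\ge q-1+r$.

By \eqref{eq:span} again, $\one_A|_{\Omega'}\in V|_{\Omega'}$. This function is nonzero because $q<n$, so $r\ge1$. Renumber so that the restrictions of $f_1,\dots,f_r$ form a basis of $V|_{\Omega'}$, and let $F=\sum_{t\le r}\mu_tf_t$ agree with $\one_A$ on $\Omega'$. Evaluation at $r$ suitable points of $\Omega'$ gives a nonsingular system for the $\mu_t$ whose coefficients and right-hand sides lie in $\{-1,0,1\}$. Its determinant is a nonzero integer, so Cramer's rule and Hadamard's inequality give $\abs{\mu_t}\le r^{r/2}$. Thus $\abs F\le r^{r/2+1}$ on all of $\Omega$, and
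\[
0=\sum_{\omega\in\Omega}\pi(\omega)F(\omega)\ge(n-q)-q\,r^{r/2+1}.
\]
It follows that $r\ge\rho$.
\end{proof}

We turn to the construction. A \emph{weighing} is a pair $(P,R)$ with $P\subset N$, $R\subset M$ and $0<\abs P=\abs R<n$. A \emph{solution} of a list of weighings is a pair $(x,y)\in\R^N\times\R^M$ with $x(P)=y(R)$ for every $(P,R)$ in the list. The list \emph{certifies} a set $C\subseteq N$ if $x(C)=0$ for every solution in which $x_j=0$ for all $j\in Q$. The empty list certifies all subsets of $Q$, and a certified set stays certified when the list is extended.

\begin{proposition}\label{prop:weigh}
If $\ell$ weighings certify $N$, then $Q$ is determined by a scheme of subgames of $w$ with at most $q+\ell+2$ games and at most $2(q+\ell)$ comparisons.
\end{proposition}

\begin{proof}
Fix $i_0\in M$ and append the weighings $(\{j\},\{i_0\})$, $j\in Q$, to the list. The scheme consists of $N$, $M$ and, for each weighing $(P,R)$, the game $T=P\cup(M\setminus R)$. Each such $T$ is compared with $N$ and with $M$.

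Let an efficient value respect these comparisons, and put $x=\delta^N$ and $y=\delta^M$. By \eqref{eq:dev} and \textbf{E},
\[
x(P)=\delta^T(P)=-\delta^T(M\setminus R)=-y(M\setminus R)=y(R).
\]
So $(x,y)$ is a solution, and $x_j=\theta:=y_{i_0}$ for all $j\in Q$. The two sides of a weighing have equal size, so subtracting $\theta$ from all coordinates of $x$ and $y$ gives another solution, which vanishes on $Q$. Since $N$ is certified, $x(N)-n\theta=0$. But $x(N)=0$ by \textbf{E}, and hence $\theta=0$.
\end{proof}

We use two elementary operations, each of which costs two weighings.
\begin{itemize}
\item \emph{Copying.} Let $C,C'\subset N$ with $0<\abs C=\abs{C'}<n$. Weighing both against the same subset of $M$ forces $x(C')=x(C)$.
\item \emph{Adding.} Let $C,C'\subset N$ be nonempty with $\abs C+\abs{C'}\le n$. Copy $C'$ to a set $C''$ disjoint from $C$. Then $C\cup C''$ has size $\abs C+\abs{C'}$, and $x(C\cup C'')=x(C)+x(C')$. We call the case $C'=C$ \emph{doubling}.
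\end{itemize}
A list \emph{reaches} the positive integer $b$ if it certifies some set of size $bq$. The empty list reaches $1$. Once $b$ is reached, four more weighings suffice to reach $2b$ or $2b+1$, provided that the new number is at most $n/q$. Once $\lfloor n/q\rfloor$ is reached, two more suffice to certify $N$, by adding a subset of $Q$ if necessary. Following the binary digits of $\lfloor n/q\rfloor$, we can therefore certify $N$ with
\begin{equation}\label{eq:binary}
\ell\le4\lfloor\log_2(n/q)\rfloor+2
\end{equation}
weighings. For example, $81$ games suffice for one payoff in a game with a million players.

Doubling gains only a constant factor per weighing. The next proposition performs many multiplications by a large base with one batch of weighings.

\begin{proposition}\label{prop:stage}
Let $s\ge3$ be an integer, $h=2^s-1$ and $B=2^{s-2}$. Let $b$ be a positive integer with $4^sbq\le n$. A list that reaches $\lceil b/B^h\rceil$ can be extended by at most $2h+6s$ weighings so as to reach $b$.
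\end{proposition}

\begin{proof}
Number the nonzero vectors of $\mathbb F_2^s$ from $1$ to $h$. For $t,j\in\{1,\dots,h\}$, write $t\sim j$ if the corresponding vectors have scalar product $1$. For each $j$ there are $2B$ indices $t$ with $t\sim j$. For $j\ne j'$ there are $B$ indices $t$ with both $t\sim j$ and $t\sim j'$, since distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Hence, for all real $\xi_1,\dots,\xi_h$,
\begin{equation}\label{eq:design}
\sum_{t:\,t\sim j}\ \sum_{j':\,j'\sim t}\xi_{j'}=B\xi_j+B(\xi_1+\dots+\xi_h).
\end{equation}

Put $z_j=\lceil b/B^{h+1-j}\rceil$ for $1\le j\le h+1$, and $z=z_1+\dots+z_h\le hb$. Thus $z_1$ is reached and $z_{h+1}=b$. Since $z_j=\lceil z_{j+1}/B\rceil$, we have
\[
a_j:=Bz_j-z_{j+1}\in\{0,\dots,B-1\},\qquad1\le j\le h.
\]

Choose pairwise disjoint subsets $X_1,\dots,X_{h+1},W,D_0,\dots,D_{s-3}$ of $N$ with
\[
\abs{X_j}=qz_j,\qquad\abs W=qBz,\qquad\abs{D_l}=q2^l.
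\]
They fit, as their total size is at most $q(2^sb+Bhb+B)\le q2^s(1+B)b\le4^sbq$. Put $X=X_1\cup\dots\cup X_h$. Let $E_j$ be the union of the sets $D_l$ selected by the binary digits of $a_j$, so that $\abs{E_j}=qa_j$. Choose also pairwise disjoint subsets $Y_1,\dots,Y_h$ of $M$ with $\abs{Y_t}=q\sum_{j:\,j\sim t}z_j$. Their total size is $2qBz\le n/2$.

Extend the list as follows.
\begin{enumerate}[label=(\roman*)]
\item Copy a certified set of size $qz_1$ to $X_1$. This takes $2$ weighings.
\item Starting from $Q$, double $s-3$ times, and copy $Q$ and the resulting sets to $D_0,\dots,D_{s-3}$. This takes $4s-10$ weighings and certifies every $E_j$.
\item Starting from $X$, double $s-2$ times, and copy the result to $W$. This takes $2s-2$ weighings and forces $x(W)=Bx(X)$.
\item For $1\le t\le h$, weigh $\bigcup_{j:\,j\sim t}X_j$ against $Y_t$.
\item For $1\le j\le h$, weigh $X_{j+1}\cup E_j\cup W$ against $\bigcup_{t:\,t\sim j}Y_t$.
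\end{enumerate}
In (iv) the two sides have equal size by definition. In (v) their sizes are $q(z_{j+1}+a_j+Bz)$ and, by \eqref{eq:design}, $q(Bz_j+Bz)$, which are equal. The sizes in (iv) and (v) are positive and at most $n/2$. So all these pairs are weighings, and we have added $2h+6s-10$ in total.

Let $(x,y)$ be a solution with $x$ vanishing on $Q$. By (v), (iv) and \eqref{eq:design},
\[
x(X_{j+1})+x(E_j)+x(W)=\sum_{t:\,t\sim j}y(Y_t)=Bx(X_j)+Bx(X).
\]
By (ii) and (iii) this reduces to $x(X_{j+1})=Bx(X_j)$. Since $x(X_1)=0$ by (i), we obtain $x(X_{h+1})=0$. The set $X_{h+1}$ has size $bq$, so $b$ is reached.
\end{proof}

\begin{theorem}\label{thm:main}
Let $(N,v)$ be a game with $n\ge2$ players, let $Q\subseteq N$ have $q\ge1$ members, and define $\lambda\ge1$ by $\lambda^\lambda=n/q$. Then
\[
k^*(v,Q)=q+2\lambda+O\Bigl(\frac{\lambda}{\ln(2\lambda)}\Bigr),\qquad
c^*(v,Q)=2q+4\lambda+O\Bigl(\frac{\lambda}{\ln(2\lambda)}\Bigr),
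\]
with absolute implied constants. A single scheme of subgames of a $2n$-player game attains both estimates. In particular, as $n\to\infty$, uniformly in $v$, $\alpha$ and $i\in N$,
\[
k^*(v,\{i\})=(2+o(1))\frac{\ln n}{\ln\ln n},\qquad c^*(v,\{i\})=(4+o(1))\frac{\ln n}{\ln\ln n}.
\]
\end{theorem}

\begin{proof}
If $\lambda$ is bounded, then so is $n/q$. In that case Theorem~\ref{thm:all}, Propositions~\ref{prop:lower} and~\ref{prop:weigh}, and \eqref{eq:binary} give $k^*=q+O(1)$ and $c^*=2q+O(1)$, as required. So we may assume that $\lambda$ exceeds a large absolute constant.

\medskip
\textbf{Lower bound.} Let $\rho$ be as in Proposition~\ref{prop:lower}. If $\rho\le2\lambda$, then
\[
(\rho/2+1)\ln(2\lambda)\ge\ln(n/q-1)\ge\lambda\ln\lambda-\ln2=\lambda\ln(2\lambda)-(\lambda+1)\ln2.
\]
So in all cases $\rho\ge2\lambda-O(\lambda/\ln(2\lambda))$, and Proposition~\ref{prop:lower} gives both lower bounds.

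\medskip
\textbf{Upper bound.} Put $m=\lceil\lambda(1+5/\ln\lambda)\rceil$ and $\sigma=\lfloor\log_2m\rfloor$. Let $I$ be the set of all $s\ge3$ such that $2^s$ occurs in the binary expansion of $m$. We apply Proposition~\ref{prop:stage} once for each $s\in I$. Write $\Gamma_s=2^{(s-2)(2^s-1)}$ for the factor $B^h$ of that proposition, and put $\Gamma=\prod_{s\in I}\Gamma_s$. We have
\[
\sum_{s\in I}(2^s-1)\ge m-7-\sigma\qquad\text{and}\qquad\sum_{s\in I}(\sigma-s)2^s\le2^{\sigma+1}\le2m.
\]
As $\lambda$ is large and $\ln64<5$, it follows that
\[
\log_2\Gamma\ge(\sigma-2)(m-7-\sigma)-2m\ge m\log_2(m/64)\ge\lambda\log_2\lambda.
\]
Thus $\Gamma\ge n/q$.

Let $n'=\lfloor n/q\rfloor$ and $b=\lfloor n'/4^\sigma\rfloor$. Then $b\ge1$, because $4^\sigma\le m^2\le n'$. Starting from $b$, divide successively by the numbers $\Gamma_s$, $s\in I$, rounding up each time. The sequence ends at $\lceil b/\Gamma\rceil=1$. Each of its terms $b'$ satisfies $4^sb'q\le4^\sigma bq\le n$ for all $s\in I$. Reading the sequence backwards and using Proposition~\ref{prop:stage} at each step, we reach $b$ with at most
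\[
\sum_{s\in I}(2^{s+1}+6s)\le2m+6\sigma^2
\]
weighings. The remaining $2\sigma$ binary digits of $n'$ cost at most $8\sigma$ weighings, and at most two more certify $N$. Altogether
\[
\ell\le2m+6\sigma^2+8\sigma+2=2\lambda+O(\lambda/\ln(2\lambda)),
\]
and Proposition~\ref{prop:weigh} gives the scheme. The last assertion follows because $\lambda^\lambda=n$ implies $\lambda\sim\ln n/\ln\ln n$.
\end{proof}

\begin{remark}\label{rem:sop}
Strengthen the conclusion of \eqref{eq:respect} to $\psi_i(S,g)\ge\psi_i(T,g')$ for every $i\in P$. For $\alpha\equiv0$ this gives the subgame order preservation axiom of \cite{Nav}, and for $\alpha\equiv1$ its version for coalitional surplus in \cite{LNN}. The statements on $k^*$ in Theorems~\ref{thm:all} and~\ref{thm:main} remain true. The upper bounds carry over because the requirement is stronger. The lower bounds on $k^*$ use only the first model of Proposition~\ref{prop:models}. There, by \eqref{eq:first}, a player has the same deviation in every game of the scheme, so the stronger requirement holds by \eqref{eq:diff}.
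\end{remark}

\subsection{Determining One Payoff via Additivity, $\alpha$-Symmetry, and the $\alpha$-Dummifying Player Property}

These axioms never relate games with different player sets, so all games in this subsection are on $N$. A value satisfies them \emph{on a class} $\cC$ if it satisfies \textbf{E}, \textbf{$\alpha$-S} and \textbf{$\alpha$-DP} at every game of $\cC$, and \textbf{A} whenever $g$, $g'$ and $g+g'$ all lie in $\cC$. For $i\in N$, let $k^{\rm add}(v,i)$ be the least size of a class $\cC\ni v$ such that every value satisfying the four axioms on $\cC$ has $\psi_i(N,v)=CIS^\alpha_i(N,v)$. We call $v$ \emph{generic} if the worths of its nonempty coalitions are linearly independent over $\mathbb Q$. Almost every game is generic.

\begin{theorem}\label{thm:add}
For every game $(N,v)$ with $n\ge2$ players and every $i\in N$, we have $k^{\rm add}(v,i)\le3n$. If $v$ is generic, then $k^{\rm add}(v,i)\ge\sqrt{n/2}-2$.
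\end{theorem}

\begin{proof}
In terms of deviations, \textbf{A} says that $\delta^g$ is additive in $g$, \textbf{$\alpha$-S} says that symmetric players have equal deviations, and \textbf{$\alpha$-DP} says that $\alpha$-dummifying players have deviation zero.

\medskip
\textbf{Upper bound.} Define games $a$ and $d_j$, $j\ne i$, by
\[
a(T)=\alpha_iv(\{i\})+\frac{v^\alpha(T)}{\abs T}\ \text{ if }i\in T,\qquad
d_j(T)=\frac{v^\alpha(T)}{\abs T}\ \text{ if }i,j\in T,
\]
all other worths being zero. Then $a(\{i\})=v(\{i\})$, so $a^\alpha(T)$ equals $v^\alpha(T)/\abs T$ if $i\in T$ and $0$ otherwise. Also $d_j^\alpha=d_j$. Hence $j$ is $\alpha$-dummifying in $d_j-a$, and $i$ is $\alpha$-dummifying in $e=v-a-\sum_{j\ne i}d_j$. Moreover, $i$ and $j$ are symmetric in $d_j$.

Let $\cC$ consist of $v$, $a$, $e$, the games $d_j$ and $d_j-a$, and the $n-1$ games obtained by adding the $d_j$ to $a$ one after another. It has at most $3n$ members. The axioms on $\cC$ give $\delta^{d_j}_i=\delta^{d_j}_j=\delta^a_j$ and $\delta^e_i=0$. Therefore
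\[
\delta^v_i=\delta^a_i+\sum_{j\ne i}\delta^{d_j}_i+\delta^e_i=\delta^a(N)=0.
\]

\medskip
\textbf{Lower bound.} Let $v$ be generic, and let $\cC\ni v$ have $k$ members, where $n>2(k+2)^2$. We construct a value that satisfies the axioms on $\cC$ and has $\delta_i^v\ne0$.

Form a set $Z$ by taking one $\alpha$-dummifying player from each game of $\cC$ that has one. Choose any two disjoint pairs of players outside $Z$. Then go through the games of $\cC$ that have no $\alpha$-dummifying player. If the current game has a pair of symmetric players disjoint from $Z$ and from all pairs chosen so far, choose one such pair. Otherwise call the game \emph{exceptional}. Let $\{p_1^0,p_1^1\},\dots,\{p_t^0,p_t^1\}$ be all the chosen pairs, and let $K$ be the union of $Z$ and these pairs. Then $t\ge2$ and $\abs K\le2k+4$.

Consider the linear functional
\[
\varphi(g)=\sum_{\varepsilon\in\{0,1\}^t}(-1)^{\varepsilon_1+\dots+\varepsilon_t}\,g\bigl(Z\cup\{p_1^{\varepsilon_1},\dots,p_t^{\varepsilon_t}\}\bigr).
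\]
It vanishes on every game in which one of the chosen pairs is symmetric. Since $t\ge2$, it also vanishes on additive games, so $\varphi(g)=\varphi(g^\alpha)$. Hence it vanishes on every game with an $\alpha$-dummifying player in $Z$. Thus $\varphi(g)=0$ for all games $g\in\cC$ that are not exceptional. On the other hand, $\varphi(v)\ne0$ because $v$ is generic.

In an exceptional game no two players outside $K$ are symmetric. So each member of $K$ is symmetric to at most one player outside $K$, and at most $\abs K$ players outside $K$ are symmetric to another player. Since
\[
(k+1)\abs K+1\le2(k+1)(k+2)+1<n,
\]
some player $j\notin K\cup\{i\}$ is symmetric to no other player in any exceptional game. For every game $g$ on $N$, set
\[
\delta^g_l=\varphi(g)\ \text{ for }l\ne j,\qquad\delta^g_j=-(n-1)\varphi(g),
\]
and take deviation zero on other player sets. The resulting value is efficient and additive. It equals $CIS^\alpha$ on the games of $\cC$ that are not exceptional. An exceptional game has no $\alpha$-dummifying player, and none of its symmetric pairs contains $j$, so \textbf{$\alpha$-DP} and \textbf{$\alpha$-S} hold there too. Finally, $\delta^v_i=\varphi(v)\ne0$.
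\end{proof}

\section{Concluding remarks}\label{sec:concl}

Under efficiency and sum-order preservation, the construction of Shan and Kang uses the fewest possible games for the whole payoff vector. For part of the vector, each payoff costs one game and two comparisons, and there is a shared overhead of about $2\lambda$ games and $4\lambda$ comparisons, where $\lambda^\lambda=n/q$. This overhead is the price of doing without symmetry. If \textbf{$\alpha$-S} is also assumed, one comparison fixes the payoff of player $i$: use a game with the same surplus in which all players are symmetric and whose overlap with $N$ is $\{i\}$.

Two questions remain open. The first is the order of $k^{\rm add}(v,i)$ for generic games, which Theorem~\ref{thm:add} places between $\sqrt n$ and $n$. The second is the least number of comparisons for one payoff under the player-by-player axiom. Since a connected scheme with $k$ games has at least $k-1$ comparisons, Theorem~\ref{thm:main} and Remark~\ref{rem:sop} place it between $(2+o(1))\ln n/\ln\ln n$ and $(4+o(1))\ln n/\ln\ln n$.

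\end{document}
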